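# THE PRICE OF CONFIDENCE: CERTIFYING INCENTIVES IN EXTENSIVE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many rounds a principal needs to certify recommendation-and-payment rules in a repeated extensive-form game whose no-regret agents have unknown utilities. Anonymous (2027) certifies a class of rules with one learning block per trigger environment, using full feedback, restarts, and blockwise regret. We ask how far such a learning phase can be shortened. Suppose that the game has $N$ terminal histories and that regret in each context never exceeds a known $R$. Let $p$ be the least positive probability with which a pure profile reaches an information set of the agent under study. For $\varepsilon$ and $\delta$ below absolute constants, certified selection with margin $\varepsilon$ and failure probability $\delta$ can require
$$\Omega\Big(\frac{NR}{p\varepsilon}\sqrt{\min\{\log(1/\delta),N\}}\Big)$$
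rounds. This holds with one unknown utility function, full feedback, arbitrary messages, and unbounded payments. We also give a construction that estimates one agent's deviation gains under all rules at once. It observes only terminal histories and adds one bit to each recommendation. The two bounds agree up to a constant when $R$ exceeds $(N/p)^2$ times a logarithmic factor, and either $\delta\le 1/N$ or the agent has a bounded number of opening moves. For such agents and such $R$, randomization lowers the dependence on $N$ from $N^{3/2}$ to $N$ at constant confidence. The saving comes from testing in random order, which lets a single regret budget control the Euclidean norm of all test errors.

## 1 INTRODUCTION

A platform would like to recommend a purchase without subsidizing it. The product has $k$ features, the seller chooses one of two versions of each, and chance decides which feature matters in a given transaction. The buyer decides before seeing any of this, and the platform does not know its tastes. The tree has only $4k$ leaves, yet there are $2^k$ designs to recommend. The platform can pay both parties, and it knows that they have little regret. How many transactions does it need to find a design that the buyer would accept unpaid, or to conclude that it must subsidize?

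Three papers bear directly on this question. Anonymous (2027) formulates it as *certified selection*: estimate the deviation gains of every candidate rule, then adopt the best rule that the estimates show to be safe. Its learning phase grows with the number of recommendation rules in the class. Zhang et al. (2026) introduced the underlying payment game in normal form. Yorulmaz & Başar (2026) learn extensive-form incentives from terminal histories, with a bound that can be exponential in the size of the tree. None of these determines how the cost depends on the tree. Section 6 compares the models.

The difficulty is that a regret bound is also a budget for misleading the principal. An agent with budget $R$ can misstate a value by about $R/\ell$ throughout a test of $\ell$ rounds. Its gains are affine in $N$ unknown utilities, so $O(N)$ well-chosen tests determine them all. But the test errors may line up. An untested gain is then wrong by their Euclidean norm, which can be $\sqrt N$ times a single error. This suggests a cost of $N^{3/2}R/\varepsilon$ rounds. We show that this cost is unavoidable for a principal that must be almost certain, and we find how much is saved by accepting some risk of failure.

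**Contributions.** Our results answer four questions.

(1) *How many rounds does certified selection need?* In the worst case, at least order $NR\sqrt{\min\{\log(1/\delta),N\}}/(p\varepsilon)$, for $\varepsilon\le1/42$ and $\delta\le1/32$. If regret on every block of $\nu$ rounds is at most $R\sqrt\nu$, the bound becomes $NR^2\min\{\log(1/\delta),N\}/(p\varepsilon)^2$ (Theorem 3.1).

(2) *Can one regret budget discipline many tests?* Yes, once the budget is large compared with the square of the number of tests. At constant confidence, the whole vector of errors can be made as small in Euclidean norm as a single error would otherwise be, up to a constant (Theorem 4.2).

(3) *Is the lower bound attained?* Yes, for one agent's gains under a fixed budget $R$, in the range stated in the abstract (Theorem 5.1 and Corollary 5.2). The construction covers every candidate, including continuous families of recommendation rules. It needs one extra bit per recommendation and a regret bound that holds at all times. It needs no full feedback, restarts, or blockwise regret.

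(4) *Must the principal randomize its tests?* Yes. A principal whose choices are determined by the plans it observes needs order $N^{3/2}R/(p\varepsilon)$ rounds (Corollary 3.2).

## 2 MODEL AND BENCHMARK

The game is a finite perfect-recall tree with $n$ agents and at most $N$ terminal histories. Every information set has at least two actions, and every chance move has positive probability. The principal knows the tree, chance, and its own payoff. The agents' utilities $u_i$ take values in $[0,1]$ and are unknown.

An *opening information set* of agent $i$ is one that no move of $i$ precedes. An *opening move* is a pair $(I,a)$ of such a set and one of its actions. Let $K_i\le N$ be the number of opening moves of $i$, and let $K=\sum_iK_i$. The *reach* $p_i$ is the least positive probability with which a pure profile reaches an information set of $i$.

**Definition 2.1 (Candidates and gains).** A *candidate* $(\mu,q)$ draws a pure profile $r\sim\mu$ and reveals each recommended action when its information set is reached, as in von Stengel & Forges (2008). It pays $q_i(r,z)\ge0$ at the terminal history $z$. Its *value* is the principal's expected payoff, net of payments, when all agents obey.

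A *trigger deviation* obeys until a specified recommendation arrives at a specified information set. It then follows a fixed pure continuation plan that begins with a different action. Its *gain* is the expected change in utility plus payment, conditional on the trigger, when the other agents obey. Only triggers of positive probability count. A candidate is *$\varepsilon$-robust* if all its gains are at most $-\varepsilon$.

The learning phase lasts $T$ rounds. In each round the principal chooses a *rule*, consisting of a finitely supported distribution of private messages and a nonnegative payment function. A message is a recommended action, possibly with a label. The agents choose mixed plans, and their pure plans, the messages, and chance are drawn independently. Unless stated otherwise, the principal observes only its messages and the terminal history, and payments depend only on these.

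**Definition 2.2 (Regret budget).** A *context* $c$ of an agent is an opening information set together with a message. A *comparator* $\phi$ at $c$ is either obedience or a fixed pure continuation plan that begins with a nonrecommended action. Let $\mathrm{reg}_t(c,\phi)$ be the change in the agent's expected utility plus payment in round $t$ if it uses $\phi$ whenever $c$ occurs. The expectation is conditional on that round's rule and mixed plans. The agents have *budget $R$* if
$$\sum_{t\le\tau}\mathrm{reg}_t(c,\phi)\le R\qquad\text{for all agents, all }c,\phi,\text{ and all }\tau\le T.$$

This is the contextual regret of Anonymous (2027) at opening information sets, with labels allowed. As in Zhang et al. (2026), it is required at all times. The principal knows $R$.

**Definition 2.3 (Estimation and selection).** The principal *$\varepsilon$-estimates* agent $i$ if it estimates every gain of $i$, under every candidate, to within $\varepsilon$. It *$\varepsilon$-selects* from a class if it outputs a $0$-robust member whose value is at least that of every $\varepsilon$-robust member.

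Selection corresponds to the safety and oracle-comparison guarantees in Theorem 5.1 of Anonymous (2027). Estimates with error $\varepsilon$ give $2\varepsilon$-selection from any finite class with a $2\varepsilon$-robust member: take the best candidate whose estimated gains are all at most $-\varepsilon$.

## 3 WHAT A REGRET BUDGET HIDES

The lower bound allows a *strong principal*. It observes all mixed and pure plans, uses any labels, and makes payments of any size that may depend on the complete pure plans.

The agents also meet a stricter requirement. They have *block regret $(R,\alpha)$* if, on every interval of rounds, the sum of $\mathrm{reg}_t(c,\phi)$ is at most $R\nu^\alpha$. Here $\nu$ counts the rounds of the interval in which $c$ has positive probability. The case $\alpha=0$ implies budget $R$. The case $\alpha=1/2$ is the square-root rate that Anonymous (2027) uses for its learning horizon.

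**Theorem 3.1 (Lower bound for certified selection).** *There is an absolute constant $c>0$ with the following property. Let $N\ge5$, $0<\delta\le1/32$, $0<\varepsilon\le1/42$, $p\in(0,1]$, $R>0$, and $\alpha\in[0,1/2]$. There are a game with at most three agents and at most $N$ terminal histories, and a finite class of candidates, such that:*

*(i) each agent moves at most once, only $u_1$ is unknown, $K_1=2$, and $p_1=p$;*

*(ii) if a strong principal $\varepsilon$-selects with probability at least $1-\delta$, for every $u_1$ and all agents with block regret $(R,\alpha)$, then*
$$T\ \ge\ c\,N\left(\frac{R\sqrt{\min\{\log(1/\delta),N\}}}{p\,\varepsilon}\right)^{1/(1-\alpha)}.$$

*Proof idea.* Add to the opening example a supplier who chooses among about $N/(4k)$ products, each with $k\approx\log(1/\delta)$ features. The buyer behaves as though every design were slightly unattractive. Some product is then offered in only $O(Tk/N)$ rounds, and its tests trace short curves in $\mathbb R^k$. With probability at least $2^{-k-1}$, a Gaussian taste vector is nearly orthogonal to all these curves and still makes one design attractive. A buyer with those tastes can keep up the same behavior within its budget. Appendix A gives the proof.

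Call a principal *deterministic* if its rules and its output are functions of the mixed plans it has observed. Its rules may still send random recommendations.

**Corollary 3.2 (Deterministic principals).** *Let $N,\varepsilon,p,R$ be as in Theorem 3.1. There are a game as in part (i) and a finite class on which every deterministic strong principal with $T<c'N^{3/2}R/(p\varepsilon)$ fails to $\varepsilon$-select with probability one, for some $u_1$ and some agents with budget $R$. Here $c'>0$ is absolute.*

*Proof.* Take $\alpha=0$ and $\delta=2^{-N}$. The agents in Appendix A choose their mixed plans as functions of the rules so far. The principal's output is therefore not random, and a positive failure probability must equal one. □

**Remark 3.3 (Restarts and learning algorithms).** With $p=1$, the proof also covers restarts from trigger contexts. A restart at the buyer's context only changes the message distribution, and a later restart contains no decision of the buyer. Corollary 3.2 thus applies to the monitored construction of Anonymous (2027) when that construction uses fixed blocks and gradient descent.

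Our agents read each round's rule before moving, as in the lower bounds of Zhang et al. (2024). Under Definition 2.2 this is inessential. Let $R>3$, and take any full-information learners that guarantee budget $R/3$ for the payments in use. The buyer feeds its learner the pretended utility. It restarts the learner on the true utility once a true regret exceeds its pretended counterpart by more than $R/3-1$. The proof then applies with $R/3-1$ in place of $R$.

## 4 ONE BUDGET, MANY TESTS

The upper bound reduces to a game with one buyer and $m$ items.

**Definition 4.1 (Price game).** Item $j$ has an unknown value $\theta_j$ in a known closed subinterval of $[-1,1]$. In round $t$, the principal chooses an item $j_t$ and a price $\pi_t$ in that item's interval. An adversary, who knows $\theta$ and everything that has happened, chooses the law of a response $Y_t\in[-A,A]$, where $A\ge1$. The principal observes $Y_t$. Let $y_t$ be its conditional mean, and put
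$$e_t=\theta_{j_t}-\pi_t,\qquad D_\tau=\sum_{t\le\tau}e_t,\qquad S_\tau=\sum_{t\le\tau}y_te_t .$$
For a known integer $Q$, the adversary must maintain
$$|D_\tau|\le S_\tau+Q\qquad\text{for all }\tau. \tag{1}$$

Read $y_t=1$ as buying and $y_t=-1$ as declining, and call $S_\tau$ the *surplus*. Condition (1) bounds regret against always buying and against never buying. It places no separate constraint on any item or block.

**Theorem 4.2 (Euclidean error from one budget).** *Let $b\in\{1,\frac12,\frac14,\dots\}$, $\delta\in(0,1)$, and $T\ge33mQ/b$. Put $H=A\big(2+\sqrt{2\log(2T/\delta)}\big)$ and suppose $Q\ge(52mH)^2$. In at most $33mQ/b$ rounds, the principal can find $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta\|_2\le b\min\Big\{\sqrt m,\ 2^{17}\sqrt{\log(10/\delta)}\Big\}.$$

*Proof idea.* A block tests one item for $\ell$ rounds. Gradient steps on the price hold the surplus to roughly what a *reference response* would earn. With reference $0$, which is the centered payment game, the surplus stays small. Condition (1) then bounds each block's error by $O(Q/\ell)$. The adversary can still alternate the signs of its errors and reuse its budget in every block.

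To prevent this, draw the items at random and let the reference move. Let $v_s$ be the error of the old estimate for the item in block $s$, and let $\epsilon_s$ be the error of the block's average price. The principal knows their difference. Write $V_s$ and $E_s$ for their partial sums, and make the reference proportional to $V_s-E_s$. The surplus is then governed by
$$\sum_{s\le h}(V_s-E_s)\epsilon_s=V_hE_h-\sum_{s\le h}E_{s-1}v_s-\tfrac12E_h^2-\tfrac12\sum_{s\le h}\epsilon_s^2 . \tag{2}$$
The first two terms on the right are small, because (1) confines $E_s$ and the random $v_s$ have nearly zero mean. Every squared error is therefore subtracted from the surplus, which cannot fall below $-Q$. One sweep halves the Euclidean error, and the sweep lengths sum to a constant multiple of $mQ/b$. Appendix B gives the proof.

## 5 EVERY CANDIDATE: FROM PRICES TO CERTIFICATES

**Theorem 5.1 (Upper bound).** *Fix any game of Section 2, an agent $i$ who moves in it, $T\ge1$, and $\delta\in(0,1)$. Suppose all agents have budget $R$, and put $R_0=(N/p_i)^2\log(TN/\delta)$. There is a principal that, with probability at least $1-\delta$, $\varepsilon$-estimates agent $i$ within $T$ rounds, where*
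$$\varepsilon=C\,\frac{N\,(R+R_0)}{p_i\,T}\sqrt{\min\{\log(K_i/\delta),N\}}$$
*and $C$ is absolute. The principal knows no agent's utility, observes only terminal histories, and uses one-bit labels. It pays each agent at most $\max\{4,K+1\}$ per round.*

*Proof idea.* For each opening move of $i$, fix one trigger deviation. Its gains, as the recommended profile varies, are determined by a few test profiles with coefficients of Euclidean norm at most one. These profiles are the items of a price game. All of them share one context and hence one budget. The label separates an agent's test rounds from the rounds in which it is paid to obey. There are at most $4N$ items in total. Appendix C gives the proof.

Running the construction for each agent in turn supplies the class-uniform estimates assumed in Theorem 5.1 of Anonymous (2027). The cost does not depend on the class.

**Corollary 5.2 (The cost of certifying one agent).** *Let $N\ge5$, $p\in(0,1]$, $0<\varepsilon\le1/84$, $0<\delta\le1/32$, and $R\ge1$, with*
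$$R\ge(N/p)^2\log\frac{NR}{p\varepsilon\delta}.$$
*Consider games with at most $N$ terminal histories and $p_i\ge p$, played by agents with budget $R$. Either assume $\delta\le1/N$, or restrict to games in which $K_i$ is at most a fixed constant $K_0\ge2$. The worst-case number of rounds needed to $\varepsilon$-estimate agent $i$ with probability $1-\delta$ is*
$$\Theta\Big(\frac{NR}{p\varepsilon}\sqrt{\min\{\log(1/\delta),N\}}\Big).$$

*Proof.* In the game of Theorem 3.1, $\varepsilon$-estimating agent 1 gives $2\varepsilon$-selection. This proves the lower bound. For the upper bound, either hypothesis gives $\log(K_i/\delta)=O(\log(1/\delta))$. Let $T$ be $C'$ times the displayed expression, rounded up, with $C'\ge2$. Then $R_0=O(R\log C')$, so Theorem 5.1 gives error $O(\varepsilon\log C'/C')$. This is at most $\varepsilon$ for a large constant $C'$. □

For the standard budget $R=\sqrt T$, the two theorems give $T=\Theta\big(N^2\min\{\log(1/\delta),N\}/(p\varepsilon)^2\big)$ for all sufficiently small $\varepsilon$, under the same conditions on $\delta$ and $K_i$.

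## 6 RELATED WORK AND SCOPE

**Learning games through payments.** Zhang et al. (2026) introduced gradient descent on payments and a signal that marks the tested agent. Anonymous (2027) centers that game at a fixed reference plan in sequence form. We use all three ideas. The new ingredients in Theorem 4.2 are the moving reference and the random order of tests. Compensating an agent when others disobey goes back to Monderer & Tennenholtz (2004) and Zhang et al. (2024).

**Learning from terminal histories.** Yorulmaz & Başar (2026) already dispense with full feedback and restarts. They run halving searches with a fresh context for each test, assuming regret $O(\sqrt\nu)$ after $\nu$ uses of a context. Their bound is $\tilde O(\mathcal Jn^2/(\rho_{\min}\varepsilon)^2)$, where $\rho_{\min}$ is a reach parameter and $\mathcal J$ is bounded through the number of pure profiles. That number can be exponential in $N$, whereas Theorem 5.1 is polynomial in $N$ and uses two labels. In normal form, their stronger regret assumption gives better size dependence than Theorem 5.1 does.

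Their lower bound is a maximum of separate terms for size, accuracy, and confidence. For expected regret, Theorem 3.1 with $\alpha=1/2$ shows that these costs multiply.

**Geometry.** Lemma A.1 adapts Nazarov's Gaussian argument, published by Ghomi & Wenk (2022). He proved that a curve in $\mathbb R^k$ whose convex hull contains the unit ball has length $\Omega(k^{3/2})$. Lemma C.1 is a known volumetric-spanner bound (Hazan & Karnin, 2016; Bhaskara et al., 2023), reproved here for completeness. Square-root amplification of adversarial errors is also familiar from misspecified linear models (Lattimore et al., 2020).

**Scope.** The results concern certification and make no claim about steering. Tightness is for one agent and a fixed budget. We do not show that costs must add across agents, and we give no matching upper bound for $\alpha>0$ or for small $R$. The budget must be valid for the payments in Theorem 5.1. We count only rounds, and choosing the test profiles may take exponential time. Constants are not optimized.

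## APPENDIX ROADMAP

Appendices A and B are independent of each other. Appendix C uses only the statement of Theorem 4.2.

| Main text | Proof | Supporting lemmas |
|---|---|---|
| Theorem 3.1 | Appendix A | A.1 (hidden directions) |
| Theorem 4.2 | Appendix B | B.1 (one block), B.2 (random items) |
| Theorem 5.1 | Appendix C | C.1 (test profiles), C.2 (simulation) |

## A PROOF OF THE LOWER BOUND

We use Šidák's (1967) inequality: centered jointly Gaussian variables satisfy $\Pr(|X_l|\le t_l\text{ for all }l)\ge\prod_l\Pr(|X_l|\le t_l)$. It extends to countable families by taking limits.

**Lemma A.1 (Hidden directions).** *There is an absolute $c_0>0$ with the following property. Let $w>0$, and let finitely many curves $f:[0,L_f]\to\mathbb R^k$ be 1-Lipschitz in Euclidean norm, with $\sum_fL_f\le c_0kw$. With probability at least $2^{-k-1}$, a standard Gaussian $\xi\in\mathbb R^k$ satisfies $\|\xi\|_\infty\le1$, $\|\xi\|_1\ge k/10$, and*
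$$|\langle\xi,f(s')-f(s)\rangle|\le12\min\big\{w,\sqrt{w|s'-s|}\big\}\qquad\text{for all }f,s,s'. \tag{3}$$

*Proof.* For $l\in\mathbb Z$, a *cell of level $l$* is an interval $[h2^lw,(h+1)2^lw]$, with $h$ an integer, inside the domain of one of the curves. There are at most $c_0k2^{-l}$ such cells. Require the increment of $\langle\xi,f\rangle$ over each cell of level $l$ to be at most $w2^{-|l|/2}$ in absolute value.

That increment has standard deviation at most $2^lw$. So its requirement holds with probability at least $P_l=\Pr(|\xi_1|\le2^{-l-|l|/2})$. The sum
$$C_0=\sum_{l\in\mathbb Z}2^{-l}\log(1/P_l)$$
is finite. Its terms are $O(l2^{-l})$ as $l\to\infty$ and $O(2^{|l|}\exp(-2^{|l|-1}))$ as $l\to-\infty$. Set $c_0=0.3/C_0$. By Šidák's inequality, all the requirements and $\|\xi\|_\infty\le1$ hold together with probability at least $(0.68\,e^{-0.3})^k\ge2^{-k}$.

The volume of the $\ell_1$ ball gives
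$$\Pr(\|\xi\|_1<k/10)\le(2\pi)^{-k/2}\frac{(k/5)^k}{k!}\le\Big(\frac{e}{5\sqrt{2\pi}}\Big)^k\le4^{-k}.$$
This leaves probability at least $2^{-k}-4^{-k}\ge2^{-k-1}$.

Up to a null set, $[s,s']$ is the union of its maximal cells, with at most two at each level. Its increment is therefore at most $2w\sum_{l:\,2^lw\le|s'-s|}2^{-|l|/2}$ in absolute value. This is always at most $12w$. When $|s'-s|\le w$, it is at most $7\sqrt{w|s'-s|}$. □

*Proof of Theorem 3.1.* Put
$$k=\min\Big\{\lfloor\log_2(1/\delta)\rfloor-4,\ \Big\lfloor\frac{N-1}4\Big\rfloor\Big\},\qquad G=\Big\lfloor\frac{N-1}{4k}\Big\rfloor,\qquad w=\Big(\frac{R\sqrt k}{240\,p\varepsilon}\Big)^{1/(1-\alpha)}.$$
Then $Gk\ge(N-1)/8$, $k=\Theta(\min\{\log(1/\delta),N\})$, and $2^{-k-3}>\delta$. It suffices to derive a contradiction from $T\le c_0Gkw/4$.

**The game.** Chance ends the game at once with probability $1-p$. Otherwise, the following moves occur in order.

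1. The buyer, agent 1, buys ($a=1$) or declines ($a=0$).
2. The supplier picks a product $g\in[G]$.
3. Chance draws a uniform feature $j\in[k]$.
4. The seller observes only $j$ and picks $\sigma\in\{\pm1\}$.

The supplier does not observe the buyer's move. Moves with only one outcome are omitted. There are at most $4Gk+1\le N$ terminal histories. The supplier, the seller, and the principal have base payoff zero. The buyer has utility $1/2$ unless it buys.

**The class.** For each $g$ and each design in $\{\pm1\}^k$, a *cheap* candidate recommends buying, product $g$, and that design. It pays the supplier and the seller $1$ each for obeying, and pays the buyer nothing. One *expensive* candidate copies a cheap one and also pays the buyer $2$ for buying. It is always $1$-robust and has lower value than every cheap candidate.

**The null instance.** Let buying have utility $1/2-\varepsilon$. Every cheap candidate then has a gain of $\varepsilon$, so the principal must output the expensive one. For each rule, fix a mixed Nash equilibrium of the resulting finite one-round game, and let the agents play it. Every $\mathrm{reg}_t(c,\phi)$ is then nonpositive.

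From now on, within-round probabilities are conditional on the game not ending at once. Let $W_g$ be the sum over rounds of the probability that the supplier picks $g$. Since $\sum_gW_g=T$, some $g^*$ has $\mathbb EW_{g^*}\le T/G$. Let $\mathcal B$ be the event that $W_{g^*}\le2T/G$ and the principal outputs the expensive candidate. Markov's inequality gives $\Pr(\mathcal B)\ge1/2-\delta\ge1/4$.

**The alternatives.** For $\xi\in[-1,1]^k$, let buying have utility
$$u^\xi=\tfrac12-\varepsilon+20\varepsilon\,\mathbf 1\{g=g^*\}\,\xi_j\sigma\ \in[0,1].$$
If $\|\xi\|_1\ge k/10$, the cheap candidate with product $g^*$ and a design matching the signs of $\xi$ is $\varepsilon$-robust. The expensive candidate is then a wrong answer.

Under $u^\xi$, the agents play the null equilibrium until the first round in which doing so would violate block regret $(R,\alpha)$. From that round on, they play a fixed equilibrium of each round's true game. All later regret terms are nonpositive, so these agents have block regret $(R,\alpha)$ against every principal.

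**When the agents never switch.** Fix a run of the null instance in $\mathcal B$. For round $t$ and buyer context $c$, let $x_{t,c}$ be the probability of buying at $c$. Let $\omega_{t,c}$ be the probability that $c$ occurs and $g=g^*$. Define $f_{t,c}\in\mathbb R^k$ by
$$f_{t,c}(j)=\mathbb E\big[\sigma\,\mathbf 1\{c\text{ occurs},\ g=g^*\}\ \big|\ j\big].$$
The feature is independent of $c$ and $g$, so $\|f_{t,c}\|_2\le\omega_{t,c}\sqrt k$. Payments do not depend on the utility. Replacing the null utility by $u^\xi$ therefore changes the buyer's round-$t$ regret at $c$, against action $a$, by
$$\frac{20p\varepsilon}{k}\,(a-x_{t,c})\,\langle\xi,f_{t,c}\rangle .$$

For each pair $(c,a)$, form a polygonal curve whose $t$-th segment has displacement $(a-x_{t,c})f_{t,c}/\sqrt k$ and parameter length $\omega_{t,c}$. These curves are 1-Lipschitz. Their total parameter length is $2W_{g^*}\le4T/G\le c_0kw$, so Lemma A.1 applies.

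Suppose $\xi$ satisfies its conclusions. An interval containing $\nu$ rounds in which $c$ can occur has parameter length at most $\nu$. By (3), the buyer's regret on it under $u^\xi$ is at most
$$\frac{20p\varepsilon}{\sqrt k}\cdot12\min\{w,\sqrt{w\nu}\}\le\frac{240p\varepsilon}{\sqrt k}\,w^{1-\alpha}\nu^\alpha=R\nu^\alpha .$$
The other agents' regrets are unchanged. With the same random draws, the agents under $u^\xi$ therefore never switch. The run coincides with the null run, and the principal answers wrongly.

**Averaging.** Draw a standard Gaussian $\xi$ independently of the null run. With probability at least $\frac14\cdot2^{-k-1}$, the run lies in $\mathcal B$ and $\xi$ satisfies the conclusions of Lemma A.1. By Fubini's theorem, some fixed $\xi\in[-1,1]^k$ makes the principal fail with probability at least $2^{-k-3}>\delta$. This is the required contradiction. □

## B PROOF FOR THE PRICE GAME

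A *block* is specified by an item $j$, a length $\ell$, a price interval $J$ of width at most $w$, and a reference function $x:J\to[-1,1]$. It starts at any price in $J$ and updates
$$\pi_{t+1}=\mathrm{Proj}_J\big(\pi_t+\eta\,(Y_t-x(\pi_t))\big),\qquad\eta=\frac{w}{2A\sqrt\ell}.$$
Write $\bar\pi$ for its average price.

**Lemma B.1 (One block).** *Condition on any history before the block for which $\theta_j\in J$. With probability at least $1-\delta/(2T)$, the sums over the block satisfy*
$$\sum_ty_te_t\le\sum_tx(\pi_t)e_t+Hw\sqrt\ell . \tag{4}$$

*Proof.* Projection cannot increase the distance to $\theta_j$, so
$$e_{t+1}^2\le e_t^2-2\eta\,(Y_t-x(\pi_t))\,e_t+4\eta^2A^2.$$
Summing gives $\sum_t(Y_t-x(\pi_t))e_t\le2Aw\sqrt\ell$. The terms $(y_t-Y_t)e_t$ are martingale differences with conditional range at most $2Aw$. By the Azuma–Hoeffding inequality, their sum exceeds $Aw\sqrt{2\ell\log(2T/\delta)}$ with probability at most $\delta/(2T)$. □

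**Lemma B.2 (Random items).** *Let $\psi\in\mathbb R^m$ satisfy $\|\psi\|_\infty\le b$, $|\sum_j\psi_j|\le b$, and $\|\psi\|_2\le a$. Let $\kappa\ge1$ and $a\ge4\kappa b$. Draw $j_1,\dots,j_{4m}$ uniformly, each independently of the past.*

*(i) If $c_s\in[-1,1]$ is determined before $j_s$ is drawn, then $\max_h\sum_{s\le h}c_s\psi_{j_s}\le9\kappa a$ with probability at least $1-e^{-\kappa^2}$.*

*(ii) The sum $U$ of $\psi_j^2$ over items never drawn is at most $a^2/8$ with probability at least $1-e^{-\kappa^2}$.*

*Proof.* For (i), put $\zeta=\kappa/a\le1/b$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\big[e^{\zeta c_s\psi_{j_s}}\mid\text{past}\big]\le1+\frac{\zeta b+\zeta^2a^2}{m}\le e^{2\kappa^2/m}.$$
The maximal inequality for nonnegative supermartingales bounds the failure probability by $e^{8\kappa^2-9\kappa^2}$.

For (ii), a set $B$ of items is missed entirely with probability $(1-|B|/m)^{4m}\le e^{-4|B|}$. Expand $e^{U/b^2}=\prod_j\big(1+\mathbf 1\{j\text{ missed}\}(e^{\psi_j^2/b^2}-1)\big)$, and use $e^u-1\le2u$ on $[0,1]$. This gives
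$$\mathbb Ee^{U/b^2}\le\prod_j\big(1+2e^{-4}\psi_j^2/b^2\big)\le e^{a^2/(16b^2)}.$$
By Markov's inequality, $\Pr(U>a^2/8)\le e^{-a^2/(16b^2)}\le e^{-\kappa^2}$. □

*Proof of Theorem 4.2.* The algorithm has two stages. If a set defined below is empty, it stops and outputs zero. We argue inductively on the event that no application of Lemma B.1 or B.2 fails, and bound the failure probability at the end.

**Stage 1: a box and one slab.** Maintain an interval $J_j\ni\theta_j$ for each item, starting with the given one. For $w=2,1,\frac12,\dots,2b$, run one block per item with $\ell=16Q/w$ and $x\equiv0$. After each block, intersect $J_j$ with $[\bar\pi-w/4,\bar\pi+w/4]$.

By (4), each block adds at most $4H\sqrt{Qw}$ to the surplus. The values of $\sqrt w$ sum to less than $5$, so $S\le20mH\sqrt Q\le Q$ at every block end. By (1), $|D|\le2Q$ there. Subtracting the values of $D$ at the two ends of a block gives $|\theta_j-\bar\pi|\le4Q/\ell=w/4$. Thus the new interval contains $\theta_j$ and has width at most $w/2$.

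Let $\bar\pi_j$ be the average prices in the last sweep, where $\ell=8Q/b$. Subtracting the values of $D$ at the two ends of that whole sweep gives $|\sum_j(\theta_j-\bar\pi_j)|\le b/2$. Hence $\theta$ lies in the known compact convex set
$$\mathcal K=\Big\{\theta'\in\prod_jJ_j:\ \Big|\sum_j(\theta'_j-\bar\pi_j)\Big|\le b/2\Big\}.$$
For every $\hat\theta\in\mathcal K$, the error $\psi=\theta-\hat\theta$ satisfies $\|\psi\|_\infty\le b$ and $|\sum_j\psi_j|\le b$. This stage takes at most $16mQ/b$ rounds.

**Stage 2: the sweeps.** Put $\lambda=\sqrt{\log(10/\delta)}>1$ and
$$a_k=2^{k+17}\lambda b,\qquad\ell_k=\big\lceil k^32^{-k-3}Q/b\big\rceil,\qquad\gamma_k=\frac1{256\,k^3\lambda a_k}.$$
Let $k_0\le m$ be the least nonnegative integer with $a_{k_0}\ge b\sqrt m$. Start with any $\hat\theta\in\mathcal K$ and run sweeps $k=k_0,\dots,1$. We show that sweep $k$ improves $\|\theta-\hat\theta\|_2\le a_k$ to $\|\theta-\hat\theta\|_2\le a_{k-1}$.

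Within a sweep, drop the index $k$ from $a$, $\ell$, and $\gamma$. The definitions, together with $k^32^{-k}\le4$ and the integrality of $Q/b$, give
$$b\le Q/\ell,\qquad Q/\ell\le2^{-14}a,\qquad\gamma\ell\ge64Q/a^2,\qquad a\ge4k\lambda b. \tag{5}$$

The sweep has $4m$ blocks of length $\ell$. At the start of block $s$, draw a fresh uniform item $j_s$. Use the interval $J_{j_s}$, the width bound $w=b$, and the reference
$$x(\pi)=\mathrm{clip}\big(\gamma\,(P_{s-1}+\pi-\hat\theta_{j_s})\big),\qquad P_s=\sum_{s'\le s}(\bar\pi_{s'}-\hat\theta_{j_{s'}}).$$
Here $\mathrm{clip}$ is projection onto $[-1,1]$, and $\bar\pi_s$ is now the average price in block $s$. After the sweep, replace the estimate of each drawn item by its latest average price. Then project the estimate onto $\mathcal K$.

**Concentration within a sweep.** Put $v_s=\theta_{j_s}-\hat\theta_{j_s}$ and $\epsilon_s=\theta_{j_s}-\bar\pi_s$, with partial sums $V_s$ and $E_s$. Then $P_s=V_s-E_s$, and $\ell E_s$ is the change in $D$ since the sweep began.

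Apply Lemma B.2 with $\kappa=k\lambda$. Use part (i) with $c_s=1$, with $c_s=-1$, and with $c_s=-\mathrm{clip}(\ell E_{s-1}/(6Q))$, and use part (ii) once. Except with probability $4e^{-k^2\lambda^2}$, we have, for all $h$,
$$|V_h|\le9k\lambda a,\qquad-\sum_{s\le h}\mathrm{clip}\Big(\frac{\ell E_{s-1}}{6Q}\Big)v_s\le9k\lambda a,\qquad U\le a^2/8. \tag{6}$$

**The surplus stays below $2Q$.** We prove this at block ends by induction. Suppose it holds at all block ends before block $h$ of the current sweep. By (1), $|D|\le3Q$ at those times, so $|E_s|\le6Q/\ell$ for $s<h$. Since $|\epsilon_h|\le b$, (5) also gives $|E_h|\le7Q/\ell$.

For $s\le h$, the clipping in (6) is therefore inactive. The clipping in the reference is inactive too, because
$$|P_{s-1}+\pi-\hat\theta_{j_s}|\le9k\lambda a+6Q/\ell+b\le11k\lambda a<1/\gamma .$$
Thus $x(\pi)(\theta_{j_s}-\pi)$ is a concave quadratic in $\pi$. By Jensen's inequality, its sum over block $s$ is at most $\gamma\ell P_s\epsilon_s$.

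Identity (2) follows by summing the two equations
$$V_sE_s-V_{s-1}E_{s-1}=V_s\epsilon_s+E_{s-1}v_s,\qquad E_s^2-E_{s-1}^2=2E_s\epsilon_s-\epsilon_s^2 .$$
By (6), the first two terms on the right of (2) total at most $9k\lambda a\cdot13Q/\ell$. Multiplying by $\gamma\ell$ gives $117Q/(256k^2)$. By (4), the surplus added in the first $h$ blocks of the sweep is therefore at most
$$\frac{Q}{2k^2}+4mHb\sqrt{\ell_k}-\frac{\gamma\ell}2\sum_{s\le h}\epsilon_s^2 . \tag{7}$$

Each earlier sweep obeys its own version of (7). The first terms sum to less than $Q$ over all sweeps. Also $\sum_{k\ge1}(k^32^{-k-3})^{1/2}<7$ and $k_0\le\sqrt Q$, so $\sum_k\sqrt{\ell_k}\le8\sqrt{Q/b}$. The second terms therefore sum to at most $32mH\sqrt Q$. Together with Stage 1, they contribute at most $52mH\sqrt Q\le Q$. Hence, after block $h$,
$$S\le2Q-\frac{\gamma\ell}2\sum_{s\le h}\epsilon_s^2 , \tag{8}$$
which completes the induction.

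**The error halves.** Condition (1) implies $S\ge-Q$. At the end of the sweep, (8) and (5) give
$$\sum_s\epsilon_s^2\le\frac{6Q}{\gamma\ell}\le\frac{a^2}8 .$$
Before projection, the new squared error is at most $\sum_s\epsilon_s^2+U\le a^2/4$. Projection onto $\mathcal K$ cannot increase it, since $\theta\in\mathcal K$. The final error is thus at most $a_0$. It is also at most $b\sqrt m$, because the estimate lies in $\mathcal K$.

**Rounds and probability.** Since $\sum_kk^32^{-k}=26$, Stage 2 takes at most $13mQ/b+4mk_0\le17mQ/b$ rounds. The total is at most $33mQ/b$. There are at most $T$ blocks, so the failure probability is at most
$$\delta/2+4\sum_{k\ge1}e^{-k^2\lambda^2}\le\delta/2+5e^{-\lambda^2}=\delta .\qquad\square$$

## C PROOF OF THE UPPER BOUND

### C.1 Test Profiles

Fix agent $i$. For an opening information set $I$ and a pure profile $r$, let $\chi_I(r)$ be the probability of reaching $I$. It does not depend on $r_i$. Put
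$$u_I(r)=\mathbb E_r\big[u_i(z)\,\mathbf 1\{z\text{ passes through }I\}\big].$$

Let $N_{I,a}$ count the terminal histories that follow action $a$ at $I$. Let $a^0$ and $a^1$ be the actions with the smallest and second smallest counts. Fix continuation plans $d^0$ and $d^1$ that begin with them. Set $d_a=d^0$ for $a\ne a^0$, and $d_{a^0}=d^1$. For profiles with $r_i(I)=a$, define
$$g_{I,a}(r)=u_I(r)-u_I(d_a,r_{-i}).$$

Each $g_{I,a}(r)$ is a known linear functional of $u_i$. It involves only the terminal histories that follow $a$ or the first action of $d_a$. Let $k_{I,a}$ be the dimension of the span of these functionals as $r$ varies. If $I$ has $L$ actions, then
$$\sum_ak_{I,a}\le\sum_aN_{I,a}+(L-1)N_{I,a^0}+N_{I,a^1}\le2\sum_aN_{I,a}.$$
Different opening information sets of $i$ precede disjoint sets of terminal histories. Hence
$$\sum_{I,a}k_{I,a}\le2N. \tag{9}$$

**Lemma C.1 (Volumetric spanner).** *A finite set $\mathcal V$ spanning $\mathbb R^k$ contains vectors $v_1,\dots,v_{2k}$, with repetition allowed, such that every $v\in\mathcal V$ equals $\sum_jc_jv_j$ for some $c$ with $\|c\|_2\le1$.*

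*Proof.* Choose the vectors to maximize the determinant of $\Sigma=\sum_jv_jv_j^\top$, and put $\tau(v)=v^\top\Sigma^{-1}v$. Since $\sum_j\tau(v_j)=k$, some $\tau(v_j)$ is at most $1/2$. Replacing that $v_j$ by $v$ multiplies the determinant by
$$(1-\tau(v_j))(1+\tau(v))+(v_j^\top\Sigma^{-1}v)^2\ge\frac{1+\tau(v)}2 .$$
Maximality gives $\tau(v)\le1$. The coefficients $c_j=v_j^\top\Sigma^{-1}v$ represent $v$ and satisfy $\|c\|_2^2=\tau(v)$. □

Apply the lemma to the functionals $g_{I,a}(r)$ with $\chi_I(r)>0$; the others vanish. This gives $m=2k_{I,a}$ test profiles $r^1,\dots,r^m$. Put $\theta_j=g_{I,a}(r^j)$, which lies in $[-\chi_I(r^j),\chi_I(r^j)]$. By the Cauchy–Schwarz inequality, an estimate $\hat\theta$ determines every $g_{I,a}(r)$ to within $\|\hat\theta-\theta\|_2$.

### C.2 Running the Price Game from Terminal Histories

The principal runs one price game for each opening move $(I,a)$, one after another. To offer item $j$ at price $\pi$, write $\chi=\chi_I(r^j)$, so that $|\pi|\le\chi$. The principal recommends $r^j$ and attaches a *mark* only to agent $i$'s recommendation at $I$.

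An agent whose first message is unmarked receives $K+1$ if it obeys throughout the round, and zero otherwise. If agent $i$ receives the mark, it is paid by the first applicable row:

| Event on the realized path | Payment |
|---|---|
| Another agent disobeyed | $4$ |
| Agent $i$ obeyed throughout | $2-\pi/(2\chi)$ |
| Agent $i$ followed $d_a$ throughout | $2+\pi/(2\chi)$ |
| Otherwise | $0$ |

The response $Y_t$ is $1/\chi$ if $i$ plays $a$ at $I$, and $-1/\chi$ if it plays another action there. It is zero if $I$ is not reached.

**Lemma C.2 (Simulation).** *These rounds form a price game with $A=1/p_i$, for any integer $Q\ge24R$.*

*Proof.* **The others rarely disobey.** Let $\beta_t$ be the conditional probability that an agent other than the tested one disobeys on the realized path in round $t$. At an unmarked context, switching to obedience gains at least $K$ on every path where the agent disobeys. It changes nothing on the other paths. This holds in every round of the learning phase. Summing the regret bounds over the $K$ unmarked contexts gives $K\sum_t\beta_t\le KR$. Hence $\sum_t\beta_t\le R$.

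**A round with obedient opponents.** Keep chance and the pure plan of $i$ fixed, and replace the other agents' plans by obedience. Let $F$ be $i$'s utility plus payment times the indicator of reaching $I$. Let $F^{\rm ob}$ and $F^d$ be the same quantity when $i$ uses obedience or $d_a$ at the marked context. The payments give
$$\mathbb E[F^{\rm ob}-F^d]=\theta_j-\pi=e_t.$$

On reaching $I$, both comparators earn at least $3/2$, while a path following neither earns at most $1$. So $F\le F^{\rm ob}$ if the plan begins with $a$, and $F\le F^d$ otherwise. Let $(1+y_t^0)/2$ be the probability that it begins with $a$. The plan is independent of chance, so
$$\mathbb E[F^{\rm ob}-F]\ge\tfrac12(1-y_t^0)e_t,\qquad\mathbb E[F^d-F]\ge\tfrac12(-1-y_t^0)e_t. \tag{10}$$

**The actual round.** Define $\tilde F$ and $\tilde F^\phi$ in the same way with the opponents' actual plans, for $\phi\in\{\mathrm{ob},d\}$. Suppose no opponent disobeys on the realized path. Then $\tilde F=F$. If $I$ is not reached, all these quantities vanish. If $I$ is reached, the comparator's path either equals its path against obedient opponents or earns the payment $4$. Since $F^\phi\le7/2$, we have $\tilde F^\phi\ge F^\phi$ in every case.

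On the remaining event, which has probability $\beta_t$, we use $F^\phi-F\le7/2$ and $\tilde F^\phi-\tilde F\ge-5$. At the marked context $c$, it follows that
$$\mathbb E[F^\phi-F]\le\mathrm{reg}_t(c,\phi)+9\beta_t .$$
This context is unused before its own price game. Definition 2.2 and (10) therefore give $\sum_t(\pm1-y_t^0)e_t\le20R$ on every prefix of that game.

Finally, $y_t^0$ is the mean response against obedient opponents, so $|y_t-y_t^0|\le2\beta_t/\chi$. Since $|e_t|\le2\chi$, replacing $y_t^0$ by $y_t$ costs at most $4\sum_t\beta_t\le4R$. Thus $\pm D_\tau-S_\tau\le24R$, which gives (1). □

### C.3 Assembly

*Proof of Theorem 5.1.* **Parameters.** Put
$$H=p_i^{-1}\big(2+\sqrt{2\log(2TK_i/\delta)}\big),\qquad Q=\big\lceil\max\{24R,(104NH)^2\}\big\rceil=O(R+R_0).$$
If $132NQ>T$, the claimed error is at least $1$ for large $C$. It then suffices to estimate the utility part of each gain by zero. Otherwise, let $b\le1$ be the least power of two that is at least $132NQ/T$.

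Apply Theorem 4.2 to each of the $K_i$ price games, with failure probability $\delta/K_i$. Each has at most $2N$ items, so the condition on $Q$ holds. By (9), they take at most $132NQ/b\le T$ rounds in total. With probability at least $1-\delta$, every $g_{I,a}(r)$ is then known to within
$$\varepsilon'=b\min\Big\{\sqrt{2N},\ 2^{17}\sqrt{\log(10K_i/\delta)}\Big\}.$$

**Differences between plans.** Consider $u_I(r)-u_I(d^0,r_{-i})$. If $a=r_i(I)\ne a^0$, it equals $g_{I,a}(r)$. Otherwise it equals $g_{I,a^0}(r)+g_{I,a^1}(d^1,r_{-i})$. Every difference $u_I(r_i',r_{-i})-u_I(r)$ is therefore known to within $4\varepsilon'$.

**Conditional gains.** Fix any candidate $(\mu,q)$ and any trigger deviation of $i$. By perfect recall, its trigger lies at or below a unique opening information set $I$. Let $\chi(r)$ be the probability of the trigger when $r$ is recommended and obeyed. If $\chi(r)>0$, then $\chi(r)\ge p_i$, and the deviation turns $r_i$ into a known pure plan $r_i'$. The gain is a known payment term plus
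$$\frac{\sum_{r:\chi(r)>0}\mu(r)\,\big[u_I(r_i',r_{-i})-u_I(r)\big]}{\sum_{r:\chi(r)>0}\mu(r)\,\chi(r)} .$$
Substituting the estimates changes this ratio by at most $4\varepsilon'/p_i$, simultaneously for all candidates and deviations. Since $b\le264NQ/T$, this is the claimed bound. □
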